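# Lambda-Skip Connections: a short proof of the guarantee against rank collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep sequence models can drive all token embeddings toward one vector, an effect known as rank collapse. Joseph, Sieber, Zeilinger and Amo Alonso gave a lower bound on the spread of the tokens, common to transformers and State Space Models (SSMs), when the skip connection is multiplied by a sufficiently large factor $\lambda$. We prove their theorem with three displayed inequalities: a triangle inequality, a Cauchy–Schwarz inequality, and a bound that telescopes. The argument compares consecutive normalized layers directly. It avoids an invalid step in the original proof, removes the embedding dimension from the threshold, and extends to gated layers. For $\lambda>0$, the statement is the original one, with the unit-norm input that its proof uses. For $\lambda<0$, the printed threshold needs an absolute value, and we show that the statement is false without it.

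## 1 Introduction

Stacking self-attention layers tends to make the tokens of a sequence indistinguishable. Dong et al. (2021) showed that this *rank collapse* can be doubly exponential in the depth, and Noci et al. (2022) linked it to vanishing gradients. Most results on the subject are upper bounds on the spread of the tokens, so they identify when collapse must occur.

A guarantee in the opposite direction is the main result of Joseph et al. (2025, Theorem 4.1). It concerns layers with a skip connection of strength $\lambda$ followed by LayerNorm. If $|\lambda|$ and the initial spread are large enough, then a fraction $a^K$ of the squared spread survives $K$ layers, for a prescribed rate $a<1$. Their proof follows the spread through the unnormalized output of each layer. This requires separate coordinate computations for a cross term, for the effect of LayerNorm, and for the largest row norm.

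In this work, we show that none of these computations is needed. A strong skip connection lets a layer move the normalized tokens only slightly, up to a common sign, so the layer can remove only a small amount of spread. We make three contributions:

- We give a short, self-contained proof of the theorem. It has no auxiliary lemmas and no case distinctions.
- We obtain from the same lines a smaller threshold, as well as a bound for arbitrary residual branches and layer-dependent skip strengths.
- We show by examples that the conventions under which we state the theorem cannot be dropped.

## 2 Related Works

**Rank Collapse.** We use the measure of collapse from Dong et al. (2021) and Wu et al. (2024). The closest work is Joseph et al. (2025), to whom the model and the theorem are due. Their result is recounted by Amo Alonso & Pavone (2026), with a variant of the condition on $\lambda$, and is invoked by Trochelmann et al. (2026) in a study of post-norm transformers. We follow the statement in arXiv:2410.10609, and we know of no proof other than the one given there.

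**Skip Connections.** Scaled skip connections were studied by He et al. (2016), and Wang et al. (2022) use them before LayerNorm to control model updates. The idea that a dominant skip connection keeps a layer close to the identity is not new. Dong et al. (2021) observe that zero value weights give the identity map. Alman & Song (2025) treat attention layers with small weights as perturbations, and use the stability of a collapse measure under them. Our proof applies this viewpoint to normalized layers.

**LayerNorm.** Normalization (Ba et al., 2016) lets one regard tokens as particles on a sphere (Geshkovski et al., 2023), with a speed set by the normalization scheme (Karagodin et al., 2025). Both geometric estimates below are classical. The first is a form of the inequality of Massera & Schäffer (1958) for normalized vectors. The second says that the squared lengths of the projections of two unit vectors onto a subspace differ by at most the distance between the vectors. It is familiar from the comparison of quantum states (Nielsen & Chuang, 2000, Chapter 9). We derive both where they are used.

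## 3 Problem Setup

### 3.1 The Layer Recursion

A sequence of $N$ tokens in dimension $d$ is a matrix in $\mathbb R^{N\times d}$ with one token per row. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm, and $\mathbf 1$ for the all-ones vector in $\mathbb R^N$.

**Main mechanism.** A layer with input $Y^{(k)}$ first computes $M^{(k)}Y^{(k)}C_V^{(k)}$, where $M^{(k)}\in\mathbb R^{N\times N}$ and $C_V^{(k)}\in\mathbb R^{d\times d}$. In attention, these are the softmax matrix and the value matrix. In an SSM, $M^{(k)}$ is lower triangular and $C_V^{(k)}=I$ (Ali et al., 2024; Dao & Gu, 2024). We allow arbitrary matrices, which may depend on the input, such that

$$C_M:=\sup_k\|M^{(k)}\|_F<\infty,\qquad S:=\sup_k\|C_V^{(k)}\|_F<\infty .$$

**Skip connection and LayerNorm.** Let $\mathrm{LN}$ divide each row of a matrix by its Euclidean norm. The model is

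$$Y^{(k+1)}=\mathrm{LN}\big(\lambda Y^{(k)}+M^{(k)}Y^{(k)}C_V^{(k)}\big),\qquad k\ge 0. \tag{1}$$

The rows being normalized are assumed nonzero, so that (1) is defined.

**Input.** The rows of $Y^{(0)}$ are unit vectors, like those of all later layers. Hence $\|Y^{(k)}\|_F=\sqrt N$ for every $k\ge0$. Joseph et al. (2025) use this assumption in step (i) of their Appendix A.4.

### 3.2 Problem Statement

The rank collapse measure is $\mu(Y):=\|Y-\frac1N\mathbf 1\mathbf 1^\top Y\|_F$. It vanishes exactly when all tokens coincide, and $\mu(-Y)=\mu(Y)$. Let $R:=I-\frac2N\mathbf 1\mathbf 1^\top$. This matrix is a reflection, so it is symmetric and orthogonal. The usual formula for a variance reads

$$\mu(Y)^2=\|Y\|_F^2-\tfrac1N\|\mathbf 1^\top Y\|_2^2=\tfrac12\|Y\|_F^2+\tfrac12\langle Y,RY\rangle. \tag{2}$$

We seek a lower bound on $\mu(Y^{(K)})$ in terms of $\mu(Y^{(0)})$.

## 4 Lambda-Skip Connection: the guarantee and its hypotheses

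Section 4.1 proves the lower bound. Section 4.2, which the proof does not use, examines the hypotheses and the dependence on depth.

### 4.1 Lambda-Skip Connection: a short proof of sufficiency

For a rate $a>0$ and a depth $K\in\mathbb N$, define

$$\Delta:=\lambda^2-a(SC_M+|\lambda|)^2,\qquad b:=\frac1{a^K}\,\frac{2|\lambda|NdSC_M}{\Delta}.$$

For $\lambda>0$, this $b$ is exactly the threshold of Joseph et al. (2025). They print $\lambda$ in place of $|\lambda|$ in the numerator, which makes the statement false for $\lambda<0$ (Proposition 4.2).

**Theorem 4.1** (Lower bound of Joseph et al., 2025). *If $\Delta>0$ and $\mu(Y^{(0)})^2\ge b$, then*

$$\mu(Y^{(K)})^2\ge a^K\mu(Y^{(0)})^2 .$$

*Proof.* Since $0<\Delta\le(1-a)\lambda^2$, we have $\lambda\ne0$ and $a<1$. Put $\varepsilon:=SC_M/|\lambda|$. Fix $0\le k<K$ and write

$$Y:=Y^{(k)},\qquad Z:=Y+\lambda^{-1}M^{(k)}YC_V^{(k)},\qquad U:=\mathrm{LN}(Z)=\operatorname{sign}(\lambda)\,Y^{(k+1)} .$$

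The unit vector nearest to a nonzero vector $z$ is $z/\|z\|_2$. The rows of $Y$ are unit vectors, so $\|U-Z\|_F\le\|Y-Z\|_F$. The triangle inequality and submultiplicativity of the norm give

$$\|Y-U\|_F\le2\|Y-Z\|_F\le2\varepsilon\sqrt N. \tag{3}$$

Both $Y$ and $U$ have norm $\sqrt N$, and $R$ is symmetric and orthogonal. So (2) and Cauchy–Schwarz give

$$\mu(Y^{(k)})^2-\mu(Y^{(k+1)})^2=\tfrac12\langle Y-U,\,R(Y+U)\rangle\le\sqrt N\,\|Y-U\|_F\le2N\varepsilon. \tag{4}$$

From $\Delta\le(1-a)\lambda^2$, $d\ge1$ and $b\le\mu(Y^{(0)})^2$, we get

$$2N\varepsilon\le a^K(1-a)\,b\le(a^k-a^{k+1})\,\mu(Y^{(0)})^2. \tag{5}$$

Combine (4) and (5) and sum over $k=0,\dots,K-1$. Both sides telescope, leaving $\mu(Y^{(0)})^2-\mu(Y^{(K)})^2\le(1-a^K)\,\mu(Y^{(0)})^2$, which is the claim. ∎

The proof is short because $\mu$ is evaluated only on normalized matrices. The original argument first bounds $\mu(\tilde Y)$ for the unnormalized output $\tilde Y$. It then passes through LayerNorm using

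$$\mu(\mathrm{LN}(\tilde Y))\ge\frac{\mu(\tilde Y)}{\max_i\|\tilde Y_{i,:}\|_2}.$$

This inequality fails in general: for the rows $(1,0)$ and $(2,0)$, the left side is zero and the right side is positive. Here, (3) is all that we need to know about LayerNorm.

**Remark 4.1.** The proof gives slightly more than the statement.

- For any $0<a<1$ and $\lambda\ne0$, it works with the threshold $2NSC_M/\big(a^K(1-a)|\lambda|\big)$. When $\Delta>0$, this is at most $b/d$.
- The constants $S$ and $C_M$ may be defined with operator norms, because $\|MYC\|_F\le\|M\|_2\|Y\|_F\|C\|_2$. For SSMs, this gives $S=1$.
- The rate holds layer by layer. The threshold is nondecreasing in $K$, so the theorem applies at each depth $k<K$. Then (5) gives $2N\varepsilon\le(1-a)\mu(Y^{(k)})^2$, and (4) gives $\mu(Y^{(k+1)})^2\ge a\,\mu(Y^{(k)})^2$.

The skip strength may also change from layer to layer, and the form of the main mechanism is irrelevant.

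**Corollary 4.1.1** (Arbitrary residual branches). *Let $Y^{(0)}$ have unit rows, and let $Y^{(k+1)}=\mathrm{LN}(\lambda_kY^{(k)}+O^{(k)})$ for any $\lambda_k\ne0$ and any matrices $O^{(k)}$ for which this is defined. Then, for every $K$,*

$$\mu(Y^{(K)})^2\ge\mu(Y^{(0)})^2-2\sqrt N\sum_{k=0}^{K-1}\frac{\|O^{(k)}\|_F}{|\lambda_k|}.$$

*In particular, model (1) with $\lambda\neq0$ satisfies*

$$\mu(Y^{(K)})^2\ge\mu(Y^{(0)})^2-\frac{2KNSC_M}{|\lambda|}. \tag{6}$$

*Proof.* Take $Z=Y+\lambda_k^{-1}O^{(k)}$, apply the first inequality in each of (3) and (4), and sum over $k$. ∎

For example, an entrywise gate with entries bounded in absolute value by $G$ only multiplies the last term of (6) by $G$.

### 4.2 Lambda-Skip Connection: can the hypotheses be relaxed?

Our statement makes three points explicit: the threshold contains $|\lambda|$, the input is normalized, and the depth in $b$ is the depth in the conclusion. Each of them is needed.

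#### 4.2.1 The sign of $\lambda$ and the scale of the input: examples

We use the time-invariant SSM that Joseph et al. (2025) call [Sys-1], with its parameter $\alpha$ equal to $1$:

$$N=d=2,\qquad M^{(k)}=\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad C_V^{(k)}=I .$$

**Proposition 4.2.** *For this system, with $K=1$ and $a=1/16$, Theorem 4.1 becomes false if either (i) $|\lambda|$ is replaced by $\lambda$ in the numerator of $b$, or (ii) the input rows may have arbitrary norms.*

*Proof.* In (i), a negative $\lambda$ makes the threshold negative, yet $\lambda=-9/10$ nearly aligns two orthogonal tokens in one layer. In (ii), scaling the input makes $\mu(Y^{(0)})$ arbitrarily large while $\mu(Y^{(1)})$ stays bounded. Appendix A.1 gives the computations. ∎

#### 4.2.2 Tightness of the dependence on depth

By (6), a skip strength proportional to the depth preserves any fixed fraction, less than one, of the initial spread. For the general recursion (1), this order of growth cannot be improved.

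**Proposition 4.3.** *For every integer $m\ge3$, there is a model of the form (1) with $N=d=2$, $SC_M=\sqrt2$ and $\lambda=\cot(\pi/m)$, such that $\mu(Y^{(0)})^2=2$ and $\mu(Y^{(m)})=0$.*

*Proof.* Start from two antipodal tokens, hold one fixed, and rotate the other by $\pi/m$ in each layer. Appendix A.2 gives the matrices. ∎

In this family, (6) excludes collapse before depth $\lambda/(2\sqrt2)$, and collapse occurs at depth $m\sim\pi\lambda$. Moreover, for fixed $a\in(0,1)$ and fixed $K$, the hypotheses of Theorem 4.1 hold for large $m$, since $\Delta\sim(1-a)\lambda^2$ and $b\to0$. A threshold computed at one depth therefore cannot give the conclusion at all later depths.

## 5 Conclusion

The guarantee of Joseph et al. (2025) follows from one estimate: a normalized layer with skip strength $\lambda$ lowers $\mu^2$ by at most $2NSC_M/|\lambda|$. Summing this loss over the layers proves their theorem, with a threshold that is smaller by a factor of at least $d$.

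**Limitations and Future Work.** The argument uses only the size of the residual branch, so it is informative only when the skip connection dominates. It does not explain why many trained models avoid collapse at $\lambda=1$. Also, Proposition 4.3 uses the freedom to choose arbitrary matrices in (1). Better bounds may hold for softmax attention or for particular SSMs.

## A Appendix

A matrix with two rows $y_1,y_2$ has $\mu^2=\frac12\|y_1-y_2\|_2^2$. For unit rows, this equals $1-\langle y_1,y_2\rangle$.

### A.1 Proof of the Counterexamples in Proposition 4.2

Here $C_M=\sqrt3$ and $S=\sqrt2$. With $a=1/16$, the condition $\Delta>0$ reads $4|\lambda|>\sqrt6+|\lambda|$. It holds for $|\lambda|\ge9/10$.

(i) Take $\lambda=-9/10$ and $Y^{(0)}=I$. Then $\mu(Y^{(0)})^2=1$, which exceeds the negative threshold. The first layer gives

$$Y^{(1)}=\mathrm{LN}\begin{pmatrix}1/10&0\\1&1/10\end{pmatrix},\qquad \mu(Y^{(1)})^2=1-\frac{10}{\sqrt{101}}<\frac1{200}<a\,\mu(Y^{(0)})^2 .$$

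(ii) Take $\lambda=1$ and $Y^{(0)}=tI$ with $t>0$. Then $\mu(Y^{(0)})^2=t^2$, and $b$ does not depend on $t$. The rows $t(2,0)$ and $t(1,2)$ entering LayerNorm are nonzero, and $\mu(Y^{(1)})^2\le2$. For $t^2>\max(b,32)$, the hypotheses hold and the conclusion fails. ∎

### A.2 Proof of the Tightness Example in Proposition 4.3

Let $\theta=\pi/m$, so that $\lambda=\cot\theta>0$, and take

$$M^{(k)}=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad C_V^{(k)}=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad Y^{(0)}=\begin{pmatrix}-1&0\\1&0\end{pmatrix}.$$

Then $SC_M=\sqrt2$ and $\mu(Y^{(0)})^2=2$. Each layer multiplies the first row by $\lambda$ and normalizes it, so that row remains $(-1,0)$. Before normalization, a second row $(\cos\varphi,\sin\varphi)$ becomes

$$\cot\theta\,(\cos\varphi,\sin\varphi)+(-\sin\varphi,\cos\varphi)=\frac{\big(\cos(\varphi+\theta),\,\sin(\varphi+\theta)\big)}{\sin\theta}.$$

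Thus the second row of $Y^{(k)}$ is $(\cos k\theta,\sin k\theta)$. At $k=m$ it equals the first row, so $\mu(Y^{(m)})=0$. ∎
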